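# The Price of Open-ended Scientific Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous scientist must choose experiments before it knows which hypotheses its generator will propose. How many more experiments does it need than a scientist who is told every hypothesis at the outset? We answer this question in the abductive discovery framework of Yang et al. (2026). With $m$ experiments, $n$ states, and a true state of rank $r$ under the background possibility, the ratio is

$$O\!\left(\log m\,\log n\left(1+\frac{\log r}{\lambda}\right)\right),\qquad \lambda=\log(\log m\,\log n).$$

One algorithm, *reinforced frontier search*, attains this bound for arbitrary noise, any generator, and every error level $\delta\le1/10$, without knowing $r$. For $\log^{20}n\le m\le\exp(n^{1/30})$, we prove a lower bound that matches it when $\delta\le1/n$ and is within a factor $O(\lambda)$ for every $\delta$.

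## 1 Introduction

Language models have made hypotheses cheap, while experiments remain expensive. A discovery loop therefore depends on reuse: a measurement taken to test one conjecture should also bear on later ones. Yang et al. (2026) make this reuse statistically valid in *Abductive Autonomous Scientific Discovery* (AASD). A single anytime-valid version space certifies or refutes every hypothesis, including those written after seeing the data. A background possibility contour then ranks the certified hypotheses.

What must such a loop cost? Compared with a scientist who knows the hypotheses in advance, it faces three difficulties.

1. *Design.* The best experiment for the current hypothesis may be useless for the next.
2. *Multiplicity.* The generator can keep proposing false hypotheses that happen to fit the record.
3. *Revision.* Experiments are planned around a working picture of the world, and their value may be lost when that picture fails.

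Prior work does not bound the combined cost. Sequential falsification (Huang et al., 2025) controls errors, and Bayesian surprise (Agarwal et al., 2025) guides search, but neither is compared with an optimal experimenter. The recovery theorem of Yang et al. assumes that their design gathers information at a linear rate against every surviving state outside the target. They prove that the design is optimal for the current round. We show that over a whole run it can be exponentially more expensive than necessary.

**Contributions.** We define the *price of open-endedness* as the competitive ratio against the best policy that knows all the questions and the rank of the truth. We give an algorithm whose ratio has one logarithmic factor for each difficulty (Theorem 1). It needs no information-rate, separation, or tail assumption, and it allows the set of conceived states to expand. We then prove that the three factors must multiply (Theorem 2). For example, when $m=r=n$ and $\delta\le1/n$, the price is $\Theta(\log^3n/\log\log n)$.

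## 2 Setup and Background

### 2.1 Problem Setting

**Ground truth.** The state space $\Theta=\{1,2,\dots\}$ is finite or countable. States are numbered in order of nonincreasing background possibility $\pi^K$, so the true state $\theta^\star$ is also its own rank. There are $m\ge3$ experiments. Running $a\in\mathcal A$ returns a fresh observation with density $p_{\theta^\star}(\cdot\mid a)$. The densities $p_\theta$ are known and otherwise arbitrary. We fix $\delta\in(0,1/10]$, write $[k]=\{1,\dots,k\}$, and use $c,C$ for positive universal constants.

**Questions.** A *question* is a map $f$ on a finite set $\operatorname{dom}f\subseteq\Theta$. An answer is *wrong* if $\theta^\star\in\operatorname{dom}f$ and the answer differs from $f(\theta^\star)$. Two states in the domain are *disputed* by $f$ if their values differ.

Deciding a hypothesis $H$ is the question $\mathbf 1_H$. The *abductive question* maps $\theta$ to the preferred proposed hypothesis containing $\theta$, or to $\bot$ if there is none. Preference is by utility $u(H)=\inf_{\theta\in H}\pi^K(\theta)$, then by simplicity, then by a fixed order. A domain smaller than $\Theta$ represents the states conceived so far, and need not contain the truth.

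**Open-ended generation.** The generator may pose questions at the start and after any experiment or answer. It may see the whole history and may know $\theta^\star$. Let $\mathcal F$ denote the finite list posed so far. The policy must keep experimenting while a question is unanswered, and its answers are final. It is *$\delta$-valid* if, for every state and generator, it ever gives a wrong answer with probability at most $\delta$. Let $N$ be its total number of experiments.

**Closed-world benchmark.** A closed-world policy receives $\mathcal F$ at the outset. Define

$$\mathrm{OPT}_\delta(\mathcal F,r)=\inf\ \max_{\theta\le r}\ \mathbb E_\theta N,$$

where the infimum is over adaptive, randomized closed-world policies with error probability at most $\delta$ under *every* state. The benchmark thus has to be correct everywhere, but fast only on the $r$ most plausible states. For $r=|\Theta|$ it is the minimax expected sample size.

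A generator is *$(T,r)$-bounded* if its list always satisfies $\mathrm{OPT}_\delta(\mathcal F,r)\le T$. For $r\le n$, let $\mathrm{Price}_\delta(m,n,r)$ be the infimum of all $\Phi$ with the following property. Every model with $m$ experiments and at most $n$ states has a $\delta$-valid policy such that

$$\mathbb E_{\theta^\star}N\le\Phi T\quad\text{for all }\theta^\star\le r,\ T\ge1,\text{ and }(T,r)\text{-bounded generators}.$$

### 2.2 Background

**Version space.** We keep the certification rule of Yang et al., which builds on the $e$-possibility of Martin (2026). Let $L_t(\theta)$ be the likelihood after $t$ experiments, and set

$$w(\theta)=\frac1{\theta(\theta+1)},\qquad E_t(\vartheta)=\sum_\theta w(\theta)\frac{L_t(\theta)}{L_t(\vartheta)},\qquad V_t=\Big\{\vartheta:\max_{t'\le t}E_{t'}(\vartheta)<1/\delta\Big\}.\tag{1}$$

A question is *open* while it disputes two states of $V_t$. Otherwise we answer with its common value on $V_t\cap\operatorname{dom}f$, or report that this set is empty. Under $\theta^\star$, the process $E_t(\theta^\star)$ is a nonnegative supermartingale starting at most at one. Ville's inequality keeps $\theta^\star$ in every $V_t$ with probability at least $1-\delta$. Hence this rule is $\delta$-valid under any design.

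**Divergences.** For laws $P,Q$ with densities $p,q$, put

$$h(P,Q)=1-\int\sqrt{pq},\qquad g(P,Q)=1-\int p^{1-s}q^s,\qquad s=\frac{\log10}{2\log(1/\delta)}\le\frac12.$$

Both take values in $[0,1]$, and $h$ is the squared Hellinger distance. The order $s$ satisfies $\delta^s=10^{-1/2}$, which will make our bounds uniform in $\delta$.

An *environment* assigns a law to each experiment and need not be a state. For environments or states, $g_a$ and $h_a$ compare the laws at experiment $a$. We write $x\cdot g=\sum_ax(a)g_a$.

## 3 From Closed-world Policies to Designs

We first replace the unknown adaptive competitor by a single distribution over experiments. The next two lemmas are proved in Appendix A.

**Lemma 1 (Stability).** For any laws $P,P',Q$,

$$g(P',Q)\le2g(P,Q)+4h(P,P').$$

**Lemma 2 (Change of measure).** Consider a procedure that runs a bounded number of experiments. Let $x(a)$ be its expected number of uses of $a$ in environment $\bar P$. If an event has probability at least $1/3$ under $\bar P$ and at most $\delta$ under $Q$, then $x\cdot g(\bar P,Q)\ge1/288$. The case $\delta=1/10$ gives this conclusion for $h$.

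Given a reference environment $\bar P$ and a resolution $\gamma>0$, define

$$c_a(\theta,\vartheta)=\big(g_a(\bar P,\theta)-8\gamma\big)_++\big(g_a(\bar P,\vartheta)-8\gamma\big)_+\in[0,2].$$

A design $\nu\in\Delta(\mathcal A)$ *covers* the pair $(\theta,\vartheta)$ if $\nu\cdot c(\theta,\vartheta)\ge\gamma$.

**Proposition 1 (A common design).** Suppose $\mathrm{OPT}_\delta(\mathcal F,r)\le T$ and $\gamma\le1/(60000\,T)$. Let $\eta>0$, and let $\bar\mu$ be a distribution on $\Theta$ with

$$\sum_\theta\bar\mu(\theta)\,h_a(\bar P,\theta)\le\eta\gamma\quad\text{for all }a.\tag{2}$$

If $\bar\mu([r])\ge\eta$, then one design covers every pair disputed by a question in $\mathcal F$.

*Proof.* Take a closed-world policy with expected cost at most $2T$ on $[r]$, and abort it if it asks for more than $20T$ experiments. Run it in $\bar P$. Its expected counts $x$ satisfy $\|x\|_1\le20T$.

By (2) and $\bar\mu([r])\ge\eta$, some $\theta_0\le r$ has $x\cdot h(\bar P,\theta_0)\le20T\gamma<1/288$. Under $\theta_0$ the policy is aborted with probability at most $1/10$. By Lemma 2, it is aborted under $\bar P$ with probability less than $1/3$.

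Let $\theta,\vartheta$ be disputed. Every completed run gives an answer that is wrong for at least one of them. So for one of them, say $\theta$, this event has $\bar P$-probability at least $1/3$. Its probability under $\theta$ is at most $\delta$. Lemma 2 then gives, for $\nu=x/\|x\|_1$,

$$\nu\cdot g(\bar P,\theta)\ge\frac1{5760\,T}\ge9\gamma.$$

Hence $\nu$ covers the pair. ∎

The order structure of background possibility matters here. If no common design exists, then either $\gamma$ is too coarse or the truth lies in an initial segment of the ranking with $\bar\mu$-mass below $\eta$. A failed design problem therefore tells the algorithm where to look.

## 4 Open-ended Discovery

### 4.1 Reinforced Frontier Search

The algorithm keeps working weights $W$ and a cutoff rank $k$. They guide the choice of experiments and play no part in certification.

**Algorithm 1 (parameter $0<\eta\le1/16$).** Answer questions by rule (1), and pause whenever no question is open. Run *phases* $j=0,1,2,\dots$ as follows.

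Start phase $j$ with $\gamma=2^{-j}$, $W=w$, and $k=|\Theta|$. After each experiment $A$ with outcome $M$, multiply every $W(\theta)$ by $\sqrt{p_\theta(M\mid A)}$. Let $\mu$ always denote $W$ normalized on $[k]$. End the phase as soon as

$$k=0\qquad\text{or}\qquad W([k])<\tfrac18\,w(k)\,W(\Theta),\tag{3}$$

where $w(\infty)=0$. Until then, repeat the following *epoch*.

1. **Survey.** While some $a$ satisfies $\sum_\theta\mu(\theta)h_a(\zeta,\theta)>\eta\gamma$ for every $\zeta\in\Theta$, run such an $a$.
2. **Freeze.** Set $\bar\mu=\mu$. For each $a$, let $\bar P(\cdot\mid a)$ be the law of a state $\zeta$ for which the survey inequality fails, so that (2) holds. Set $x\equiv1/m$ and $\mathcal P=\varnothing$.
3. **Test.** Repeat the following.
   - *Shift.* If $\mu\{\theta:h_a(\bar P,\theta)>\gamma\}>1/2$ for some $a$, end the epoch.
   - *Select.* Add to $\mathcal P$ a pair $\theta,\vartheta\in V_t$ disputed by an open question.
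   - *Cut.* If no design covers all of $\mathcal P$, set $k=\max\{k'\ge0:\bar\mu([k'])<\eta\}$ and end the epoch.
   - *Reinforce.* Draw the next experiment from $\rho$ in (4), then set $x\leftarrow x+\rho$.

$$\rho(a)=\frac1{2m}+\frac{x(a)\,c_a(\theta,\vartheta)}{2\,x\cdot c(\theta,\vartheta)}.\tag{4}$$

Rule (4) weights an experiment by its present informativeness times its past allocation. An experiment that serves many hypotheses thus comes to dominate. The cut test is a linear program.

### 4.2 Theoretical Analysis

**Theorem 1 (Competitive discovery).** Algorithm 1 is $\delta$-valid. Let $n\ge3$, $\theta^\star\le r\le n$, and $T\ge1$. Against any $(T,r)$-bounded generator whose questions have domains in $[n]$,

$$\mathbb E_{\theta^\star}N\le CT\,\Phi_\eta,\qquad \Phi_\eta=\log m\,\log n\left(1+\frac{\log2r}{\log(1/\eta)}\right)+\frac{\log2r}{\eta}.$$

The proof is in Appendix B. The algorithm is given neither $T$ nor $r$. With $\eta=1/16$ it is not given $n$ either, so the conceived states may expand indefinitely within $\Theta$. For an arbitrary generator, the theorem bounds the experiments made before the first question that violates its conditions.

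**Theorem 2 (The price of open-endedness).** Let $\lambda=\log(\log m\log n)$. For all $m,n\ge3$ and $r\le n$,

$$\mathrm{Price}_\delta(m,n,r)\le C\log m\,\log n\left(1+\frac{\log r}\lambda\right).\tag{5}$$

If $n$ is sufficiently large and $\log^{20}n\le m\le\exp(n^{1/30})$, then

$$\mathrm{Price}_\delta(m,n,r)\ge c\log m\left(\frac{\log n}\lambda+\min\Big\{\log n,\log\frac1\delta\Big\}\right)\left(1+\frac{\log r}\lambda\right).\tag{6}$$

In this range (5) is therefore tight whenever $\delta\le1/n$. Among policies that certify by (1), it is tight for every $\delta$.

Bound (5) is Theorem 1 with $\eta=e^{-\lambda/2}/16$, since $e^{\lambda/2}\le e^\lambda/(1+\lambda/2)$. The lower bounds are proved in Appendix C.

**Interpretation.** The three factors are the costs of design, multiplicity, and revision. The last one measures the harm done by inaccurate background knowledge. It is constant when the truth has polylogarithmic rank, and it grows logarithmically beyond that.

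**Corollary 1 (Abductive recovery).** Let $|\Theta|=n\ge3$, and let $U^\star$ be the best utility of a reachable true hypothesis. Call the generator whenever no question is open, and pose the abductive question after each proposal. Suppose these questions are $(T,\theta^\star)$-bounded with $T\ge1$. Suppose also that repeated calls almost surely produce a true hypothesis of utility at least $U^\star-\varepsilon$. Then, with probability at least $1-\delta$, Algorithm 1 certifies such a hypothesis. Its expected total number of experiments is at most $CT\Phi_\eta$, with $r=\theta^\star$.

*Proof.* By Theorem 1, almost surely every question is answered, so the proposal occurs. If $\theta^\star$ stays in $V_t$, the next answer is the preferred true hypothesis proposed so far. The abductive question is then constant on $V_t$, so this hypothesis contains $V_t$ and is certified. ∎

### 4.3 Related Work

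**Autonomous discovery.** Our setting and certification rule come from Yang et al. (2026). Corollary 1 needs neither their non-starvation condition nor their sub-Gaussian model. Ma et al. (2026) combine revision of the model class with sequential evidence and evaluate its efficiency experimentally.

**Active hypothesis testing.** Chernoff (1959) and Naghshvar and Javidi (2013) treat a question fixed in advance. In that setting, Gan et al. (2021) give approximation ratios that depend on a separation parameter. The idea of running a competitor in a reference environment, used in Proposition 1, underlies the extended teaching dimension (Hegedüs, 1995) and the decision-estimation coefficient (Foster et al., 2021). Tempered likelihood weights follow Walker and Hjort (2001) and Zhang (2006). Rule (4) resembles the multiplicative design iteration of Silvey et al. (1978).

**Online covering.** With no noise, no error, and $r=1$, refuting rival states one at a time is online set cover. Alon et al. (2009) gave the ratio $O(\log m\log n)$, and our analysis of (4) adapts the multiplicative argument for online covering (Buchbinder and Naor, 2009). Levin (2026) proved a nearly matching randomized lower bound. The hidden bit strings in Appendix C are a version of the tree amplification of Korman (2004) and Levin. The revision factor has no counterpart in set cover.

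**Adaptive data analysis.** Dwork et al. (2015) limit overfitting by restricting what the analyst learns about a fixed sample. Here the record is public and the policy buys new data. Our noisy construction uses the standard fact that a few values of a random polynomial reveal nothing about its constant term (Shamir, 1979).

## 5 Synthetic Environments

### 5.1 A Hard Environment for Frontier Search

Possibility frontier search (Yang et al., 2026) maximizes the smallest expected KL divergence over surviving pairs separated by a frontier hypothesis.

**Proposition 2.** Fix $\delta$. There is a Gaussian model with $m=n$ and an $(O(1),1)$-bounded generator on which possibility frontier search, with uniform mixture weights, needs at least $n-1$ experiments with probability at least $1-\delta$. Algorithm 1 with $\eta=1/16$ needs $O(\log^2n)$ in expectation.

*Proof.* Outcomes have unit variance. Experiment $a_1$ has mean $\mathbf 1\{\theta\ne1\}$, and $a_i$ has mean $2\cdot\mathbf 1\{\theta=i\}$ for $i\ge2$. Let $\theta^\star=1$. The generator proposes $\{2\},\dots,\{n\}$, each after the previous one is decided. A one-sided sequential likelihood-ratio test on $a_1$ refutes them all at expected cost $O(\log(1/\delta))$, so Theorem 1 applies.

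Suppose state $1$ is never excluded. While $\{i\}$ is open, $a_i$ gives divergence $2$ to every frontier pair. Every other experiment gives at most $1/2$ to the pair $(i,1)$. Frontier search therefore runs only $a_i$. States above $i$ keep the same likelihood as state $1$ and survive. Thus each proposal requires a new experiment. ∎

### 5.2 A Hard Environment for Every Policy

For (6), the truth carries a secret key that the generator reveals one entry at a time. Between revelations, it proposes rivals whose keys end at the revealed prefix. Refuting them incurs both the design cost and the multiplicity cost. One test of the next key entry would have refuted them all, but that entry is too hard to guess. A closed-world policy checks the key first and works on only one stage. An open-ended policy pays for every stage. Appendix C gives the construction.

## 6 Conclusion and Limitations

Open-ended discovery costs a polylogarithmic factor more than discovery with foreknowledge, and a likelihood-ratio version space is enough to achieve this. For constant $\delta$ and unrestricted certification rules, a factor $\lambda$ remains between our bounds. We assume a known countable model containing the truth and a fixed finite set of experiments. Our lower bounds use generators that see the data and know the truth, so weaker generators may admit a smaller price.

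# Supplements

## A Divergence Inequalities

Let $\phi(p,q)=(1-s)p+sq-p^{1-s}q^s$, so that $g=\int\phi$. For $p>0$ and $y=(q/p)^s$,

$$\phi(p,q)\ge(1-s)\,p\,(1-y)^2.\tag{7}$$

Indeed, (7) is equivalent to $\frac s{1-s}y^{1/s}+\frac{1-2s}{1-s}y\ge y^2$, which is the weighted AM–GM inequality.

### A.1 Proof of Lemma 1

The derivative of $\phi$ with respect to $\sqrt p$ is $2(1-s)\sqrt p\,(1-y)$. By (7), its square is at most $4\phi$. Thus $\sqrt\phi$ is $1$-Lipschitz in $\sqrt p$, and

$$\phi(p',q)\le2\phi(p,q)+2\big(\sqrt p-\sqrt{p'}\big)^2.$$

Integration gives the claim. ∎

### A.2 Proof of Lemma 2

Work under $\bar P$. Let $Y_t$ be the likelihood ratio of $Q$ to $\bar P$, a nonnegative supermartingale. Let $\tau$ be the first time that $Y_t\ge16$ or the procedure ends. Before $\tau$ we have $Y_t^s\le4$. Experiment $a$ multiplies $Y_t^s$ in conditional mean by $1-g_a(\bar P,Q)$. Therefore

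$$1-\mathbb EY_\tau^s\le4\,x\cdot g(\bar P,Q).$$

Let $G$ be the given event intersected with $\{\sup_tY_t<16\}$. Ville's inequality gives $\bar P(G)\ge1/3-1/16>1/4$. Also $\mathbb E[Y_\tau\mathbf 1_G]\le Q(G)\le\delta$.

The function $\psi=\phi(1,\cdot)$ is nonnegative, convex, and decreasing on $[0,1]$. Using $\mathbb EY_\tau\le1$, Jensen's inequality on $G$, and (7),

$$1-\mathbb EY_\tau^s\ \ge\ \mathbb E\psi(Y_\tau)\ \ge\ \tfrac14\psi(4\delta)\ \ge\ \tfrac18\big(1-(4\delta)^s\big)^2\ \ge\ \tfrac1{72}.$$

The last step uses $(4\delta)^s\le2/\sqrt{10}<2/3$. Combining the two displays proves the lemma. ∎

## B Proof of Theorem 1

Validity was shown in §2.2. Both $\mathrm{OPT}_\delta(\mathcal F,r)$ and $\Phi_\eta$ are nondecreasing in $r$, so we may take $r=\theta^\star$. Let $\rho_t$ be the conditional law of experiment $t$, which is a point mass in a survey step.

### B.1 Information against surviving states

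Since $(1-z)e^z\le1$, the process

$$\frac1n\sum_{\vartheta\le n}\left(\frac{L_t(\vartheta)}{L_t(\theta^\star)}\right)^{s}\exp\Big(\sum_{t'\le t}\rho_{t'}\cdot g(\theta^\star,\vartheta)\Big)$$

is a nonnegative supermartingale starting at most at one. Let $\xi$ be the positive part of the logarithm of its supremum. Then $\mathbb P(\xi>z)\le e^{-z}$.

If $\vartheta\in V_t\cap[n]$, then (1) gives $L_t(\vartheta)/L_t(\theta^\star)>\delta w(r)$. Consequently

$$\sum_{t'\le t}\rho_{t'}\cdot g(\theta^\star,\vartheta)\le\xi+\log n+s\log\frac1{\delta w(r)}\le\xi+C\log n.\tag{8}$$

### B.2 The potential of a phase

Fix phase $j$. Define $Z(\theta)=w(r)W(\theta)/W(\theta^\star)$ and $Z=\sum_{\theta\le k}Z(\theta)$. Thus $Z(\theta)/w(\theta)$ is the square root of the likelihood ratio of $\theta$ to $\theta^\star$ on this phase's data.

While the phase continues,

$$Z\ge z_0:=w(r)^2/8.\tag{9}$$

If $r\le k$, this holds because $Z\ge Z(\theta^\star)=w(r)$. If $r>k$, the failure of (3) gives $Z\ge w(k)Z(\theta^\star)/8\ge z_0$.

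Let $\bar h_t(a)=\sum_\theta\mu(\theta)h_a(\theta^\star,\theta)$, evaluated just before experiment $t$. That experiment multiplies $Z$ in conditional mean by $1-\rho_t\cdot\bar h_t$, and cuts only decrease $Z$. So $Z\exp(\sum_t\rho_t\cdot\bar h_t)$ is a supermartingale starting at most at one, where the sum is over the completed experiments of the phase.

Define $\xi_j$ from its supremum as in B.1, so that $\mathbb P(\xi_j>z)\le e^{-z}$. By (9), while the phase continues,

$$\sum_t\rho_t\cdot\bar h_t\le\log(1/z_0)+\xi_j.\tag{10}$$

Taking $\zeta=\theta^\star$ shows that each survey step contributes more than $\eta\gamma$ to this sum. Hence the number of survey steps in the phase is at most

$$1+\frac{\log(1/z_0)+\xi_j}{\eta\gamma}.\tag{11}$$

### B.3 The length of an epoch

Consider a test experiment at time $t$, and any $a$. No shift has occurred, so states with $h_a(\bar P,\theta)\le\gamma$ carry at least half of $\mu$. One of them has $h_a(\theta^\star,\theta)\le2\bar h_t(a)$. The triangle inequality for $\sqrt h$ gives $h_a(\bar P,\theta^\star)\le2\gamma+4\bar h_t(a)$. By Lemma 1, every state $\vartheta$ satisfies

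$$\big(g_a(\bar P,\vartheta)-8\gamma\big)_+\le2g_a(\theta^\star,\vartheta)+16\bar h_t(a).\tag{12}$$

Number the epoch's test experiments $i=1,2,\dots$. Let $c^i$ be the vector $c(\theta,\vartheta)$ used at step $i$, and let $x_i$ be the value of $x$ after that step. The vector $x_{i-1}$ is $1/m$ plus the sum of the epoch's earlier test designs. Both states selected at step $i$ are still in the version space. Applying (12) at each earlier step, followed by (8) and (10), gives

$$x_{i-1}\cdot c^i\le\Lambda_j:=C(\log n+\xi+\xi_j),$$

where $C$ is large enough that $\Lambda_j\ge2$. By (4),

$$\log\frac{x_i(a)}{x_{i-1}(a)}\ge\log\Big(1+\frac{c^i_a}{2\Lambda_j}\Big)\ge\frac{c^i_a}{4\Lambda_j}.$$

Suppose the epoch has at least $2U$ test experiments. It passed the cut test before step $2U$, so one design $\nu$ covers its first $2U$ pairs. Also $x_U(a)\ge(1+U/2)/m$ and $x_{2U}(a)\le1+2U$. Therefore

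$$\frac{U\gamma}{4\Lambda_j}\le\sum_a\nu(a)\log\frac{x_{2U}(a)}{x_U(a)}\le\log4m.$$

The number of test experiments in any epoch is thus at most

$$1+8\Lambda_j\log(4m)/\gamma.\tag{13}$$

### B.4 The number of epochs

Let $Z^-$ be the potential at a freeze, and $Z^+$ the potential when that epoch ends by a shift or a cut. In both cases, at least half of $Z^+$ is carried by a set $G$ with $\bar\mu(G)\le\eta$. For a cut, $G$ is the new $[k]$. For a shift, $G=\{\theta\le k:h_a(\bar P,\theta)>\gamma\}$, and the mass bound follows from (2) and Markov's inequality.

Let $Y(\theta)$ be the likelihood ratio of $\theta$ to $\theta^\star$ on the data since the freeze. By Cauchy–Schwarz,

$$Z^+\le2Z^-\sum_{\theta\in G}\bar\mu(\theta)\sqrt{Y(\theta)}\le2\sqrt\eta\,Z^-\Big(\sum_\theta\bar\mu(\theta)Y(\theta)\Big)^{1/2}.$$

The last sum does not involve $G$, and it is a nonnegative supermartingale starting at one. Set $Z^+=0$ if the epoch does not end by a shift or a cut. Optional stopping and Jensen's inequality bound the conditional mean of $Z^+$ by $2\sqrt\eta\,Z^-\le\eta^{1/4}Z^-$. The following survey does not increase $Z$ in mean.

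Let $J_j$ count the freezes in phase $j$. Iterating this bound and using (9) gives

$$\mathbb P(J_j>i)\le\frac{\eta^{i/4}}{z_0},\qquad\text{hence}\qquad\|J_j\|_4\le C\Big(1+\frac{\log2r}{\log(1/\eta)}\Big).\tag{14}$$

### B.5 Summing over phases

Let $N_j$ count the experiments in phase $j$. Set $N_j=J_j=\xi_j=0$ if the phase is not reached. Since $\|\Lambda_j\|_4\le C\log n$, Hölder's inequality with (11), (13), and (14) gives

$$\|N_j\|_2\le C2^j\Phi_\eta.$$

Let $j_0$ be the least $j$ with $2^j\ge60000\,T$, and consider a phase $j\ge j_0$. By Proposition 1, a cut can occur only if $\bar\mu([r])<\eta$. The new cutoff is then at least $r$, so $k\ge r$ throughout the phase. Condition (3) now implies

$$w(r)\le Z<\tfrac18w(r)\sum_{\theta\in\Theta}Z(\theta).$$

The last sum is a nonnegative supermartingale starting at most at one. Conditional on being reached, the phase therefore ends with probability at most $1/8$.

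In particular, such a phase cannot end without an experiment. An epoch without experiments can end only by a cut, which lowers $k$ to a finite value. So the algorithm never stalls while a question is open.

Finally, Cauchy–Schwarz gives

$$\mathbb EN\le\sum_j\|N_j\|_2\sqrt{\mathbb P(\text{phase }j\text{ is reached})}\le C\Phi_\eta\sum_j2^j\,8^{-(j-j_0)_+/2}\le C'T\Phi_\eta.\qquad∎$$

## C Lower Bounds in Theorem 2

### C.1 The common construction

Fix positive integers $D,R,S$, and put $B=D^2RS$. Choose $q=2^\omega$ with $1000B^2\le q<2000B^2$. A *level* is a triple $i=(d,l,j)\in[D]\times[D]\times[R]$. We call $d$ its *stage* and $(d,l)$ its *block*. The two models below specify finite sets $\mathcal E$ and $\mathcal Z$.

**States.** The *leading states*, ranked first, are the keys $\kappa\in[q]^{D-1}$. A *rival* is a tuple $(i,\kappa',v,e)$. It consists of a level $i=(d,l,j)$, a key $\kappa'\in[q]^{d-1}$, a window $v\in\{0,1\}^\omega$, and a pattern $e\in\mathcal E$.

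**Experiments.** For $d<D$ and $y\in[q]$, the *key test* $(d,y)$ returns $1$ if the state's key has a $d$th entry equal to $y$, and $0$ otherwise. A *probe* is a tuple $(d,l,b,z)$ with $b\in\{0,1\}^{R+\omega}$ and $z\in\mathcal Z$. Write $b[j]=(b_{j+1},\dots,b_{j+\omega})$. The probe *targets* a rival of level $(d,l,j)$ if that rival's window is $b[j]$.

**Generator.** Draw a key $\kappa$ and strings $b^{d,l}\in\{0,1\}^{R+\omega}$ independently and uniformly. We call these the *secrets*. The true state is $\kappa$. Put

$$\vartheta_i(e)=\big(i,(\kappa_1,\dots,\kappa_{d-1}),b^{d,l}[j],e\big).$$

The generator visits the levels in lexicographic order. At level $i$ it proposes singleton hypotheses $\{\vartheta_i(e)\}$, each as soon as the previous one is decided. Distinct singletons are disjoint, so deciding them is equivalent to answering the abductive questions.

Fix a $\delta$-valid policy. Stop the run after the last level or after $B$ experiments, whichever comes first. Let $\bar N$ be the number of experiments made, and $N_i$ the number made during level $i$. A probe *hits* level $i$ if it targets the rivals $\vartheta_i(e)$. Let $X_i$ count the hits on level $i$ made at any time before that level ends.

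**Lemma 3.**

(a) $\sum_i\mathbb EX_i\le3\,\mathbb E\bar N$.

(b) For a level $i$ of stage $d$, let $\Gamma_i$ be the event that a key test $(d',\kappa_{d'})$ with $d'\ge d$ is run before level $i$ ends. Then $\mathbb P(\Gamma_i)\le B/q\le0.001$.

*Proof.* (a) During level $(d,l,j_0)$, the history is independent of the strings of later blocks and of the bits of $b^{d,l}$ beyond position $j_0+\omega$. A probe of the current block therefore hits level $(d,l,j)$, for $j\ge j_0$, with conditional probability at most $2^{-\min(j-j_0,\omega)}$. A probe of a later block hits each level of that block with probability $1/q$. Probes of earlier blocks do not count. Each experiment thus contributes at most $2+R/q\le3$ in expectation.

(b) Consider a modified run in which all key tests with $d'\ge d$ return $0$. Through level $i$, it is independent of $\kappa_d,\dots,\kappa_{D-1}$. It agrees with the real run until the first correct guess, and it makes at most $B$ guesses. ∎

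Outside $\Gamma_i$, the key tests made so far have the same outcomes under $\kappa$ as under every $\vartheta_i(e)$.

**The closed-world policy.** This policy may be built from the list, so we may give it secrets that produce the list. It first runs the tests $(d,\kappa_d)$ for $d<D$. Let $d^*$ be the first stage whose test returns $0$, or $D$ if there is none. Among the listed rivals, only those of stage $d^*$ can be true. This leaves $D$ blocks to examine.

For each model below, we show that the closed-world policy has zero error and expected cost at most $4D$ under every state, whereas

$$\mathbb E\bar N>B/100.\tag{15}$$

To prove (15) we suppose that it fails, so that $\mathbb P(\bar N=B)\le0.01$.

### C.2 A noisy model, for every error level

Let $\mathcal E$ be the polynomials of degree less than $S$ over $\mathbb F_q$, and let $\mathcal Z$ be a singleton. A probe returns $(\alpha,\beta)$, with $\alpha$ uniform on $\mathbb F_q\setminus\{0\}$. If the probe targets the state, then $\beta=e(\alpha)$. Otherwise $\beta$ is independent and uniform. For each $y\in\mathbb F_q$, add a *tag test*. It returns the name of the state if the state is a rival with $e(0)=y$, and $0$ otherwise.

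At level $i$ the generator makes up to $S$ proposals. Before each, it checks that the number $x$ of hits on level $i$ is less than $S$, and that their $\alpha$-values are distinct. If the check fails, the level ends. Otherwise it draws $e$ uniformly from the $q^{S-x}$ polynomials that interpolate the outcomes of those hits, and proposes $\{\vartheta_i(e)\}$.

**Closed-world cost.** In each remaining block, run the probe with string $b^{d^*,l}$ once. Then run the tag test of each distinct listed polynomial in that block whose graph contains the outcome. Distinct polynomials agree at fewer than $S$ points, so the expected number of tag tests per block is at most $1+RS^2/(q-1)\le2$. A true listed rival is always named. If no name appears, all proposals are false. The expected total cost is at most $4D$.

**Open-ended cost.** Call a proposal *free* if it is decided without a new experiment. Fix $k\le S$ and consider the $k$th proposal of level $i$.

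It is wrongly accepted with probability at most $\delta$. Given the preceding history, $e(0)$ is uniform. Hence its tag test has already been run with probability at most $B/q$.

Let $G$ be the event that the proposal is rejected for free, its tag test has not been run, and no guess as in $\Gamma_i$ has yet occurred. We claim that $\mathbb P(G)\le\delta$.

Fix the secrets. For each $e$, let $\mathbb P_e$ be the law of the run with true state $\vartheta_i(e)$ and the same generator, except that its $k$th proposal at level $i$ uses $e$. Take a history preceding that proposal which is compatible with $G$ and $e$, and which has $x$ hits. Its probability under $\mathbb P_e$ is $q^x$ times its probability under $\kappa$, because only the hits have different likelihoods. The original generator then chooses $e$ with probability $q^{x-S}$. Summing over histories and $e$,

$$\mathbb P(G)\le q^{-S}\sum_e\mathbb P_e\big(\text{the policy rejects }\{\vartheta_i(e)\}\big)\le\delta,$$

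by validity under each $\mathbb P_e$.

The number $F_i$ of free proposals at level $i$ therefore satisfies

$$\mathbb EF_i\le(2\delta+2B/q)S\le S/4.$$

Two $\alpha$-values in the run coincide with probability at most $0.001$. If none do and $\bar N<B$, then level $i$ has at least $S$ hits or exactly $S$ proposals. In both cases $X_i+N_i+F_i\ge S$. Hence $\mathbb E[X_i+N_i]\ge0.7S$. Summing over levels and using Lemma 3(a) gives $4\,\mathbb E\bar N\ge0.7B$, a contradiction. This proves (15).

### C.3 A noise-free model, for small error levels

Assume $2^S\delta\le1/4$. Let $\mathcal E$ be the subsets of $[S]$.

Choose $\mathcal Z\subseteq[S]^R$, of size at most $2^RRS$, that meets every product $e_1\times\dots\times e_R$ with all $|e_j|\ge S/2$. Such a set exists. There are at most $2^{RS}$ products, and $2^RRS$ uniform random points miss a given one with probability at most $\exp(-RS)$.

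A probe returns the name of the state if it targets that state and $z_j\in e$, where $j$ and $e$ belong to the state. Otherwise it returns $0$.

At level $i=(d,l,j)$, let $e$ be the current set of values in $[S]$ that have not appeared as $z_j$ in a hit on level $i$. The generator proposes $\{\vartheta_i(e)\}$ if there have been fewer than $S/2$ hits and this hypothesis is new. Otherwise the level ends.

**Closed-world cost.** The patterns proposed at one level are nested, and each has more than $S/2$ elements. In a given block, let $e_j$ be the smallest pattern at level $j$, or $[S]$ if there is none. Choose $z\in\mathcal Z\cap\prod_je_j$. The single probe $(d^*,l,b^{d^*,l},z)$ names any true listed rival of that block. The total cost is at most $2D$.

**Open-ended cost.** Suppose $\bar N<B$, the event $\Gamma_i$ fails, and $X_i<S/2$. Then the policy has decided some $\{\vartheta_i(e)\}$ on a record that $\vartheta_i(e)$ would also have produced.

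Acceptance has probability at most $\delta$. For fixed secrets and fixed $e$, rejection on such a record has the same probability under $\vartheta_i(e)$ as under $\kappa$, and so has probability at most $\delta$. Therefore

$$\mathbb P(X_i\ge S/2)\ge1-0.01-0.001-(2^S+1)\delta>0.6.$$

Lemma 3(a) gives $3\,\mathbb E\bar N\ge0.3B$, a contradiction. This proves (15).

### C.4 Choice of parameters

Averaging over the secrets, (15) holds for some leading state $\kappa$. In either model the competitive ratio is therefore at least

$$\frac{B}{400D}=\frac{DRS}{400}.\tag{16}$$

Take

$$R=\Big\lfloor\tfrac14\log_2m\Big\rfloor,\qquad D=1+\Big\lfloor\frac{\log r}{28\lambda}\Big\rfloor,$$

and, for the noisy and noise-free models respectively,

$$S=\Big\lfloor\frac{\log n}{28\lambda}\Big\rfloor,\qquad S=\Big\lfloor\min\Big\{\tfrac14\log n,\ \log_2\tfrac1\delta-2\Big\}\Big\rfloor.$$

For large $n$, the bound $m\le\exp(n^{1/30})$ gives $28\lambda\le\log n$. All three parameters are then at least one. Moreover $B\le\log^3n\,\log m$, so $\log q\le7\lambda$.

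There are $q^{D-1}\le r^{1/4}$ leading states, so the truth has rank at most $r$. Since $|\mathcal E|\le n^{1/4}$ and $q^2\le\sqrt n$, the number of states is at most

$$2Bq^D|\mathcal E|\le q^{D+1}|\mathcal E|\le n.$$

Since $m\ge\log^{20}n$, the number of experiments is at most

$$3qB\,4^R\le6000\,\log^9n\,\log^3m\,\sqrt m\le m$$

for large $n$. We pad with uninformative experiments to reach $m$. Taking the larger of the two bounds (16) proves (6).

Finally, in the noise-free model, rule (1) never excludes a state consistent with the record. A policy that certifies by (1) thus makes no errors, whatever its nominal $\delta$. It is in particular $(1/n)$-valid, so (16) applies with $S=\lfloor\frac14\log n\rfloor$. This matches (5) and completes the proof of Theorem 2. ∎
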